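# Nonnegative Matrix Factorization with Outliers: Each Surplus Dimension Memorizes One Pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what nonnegative matrix factorization with outliers learns when its latent dimension is too large. We study the expected loss underlying the online algorithm of Zhao and Tan. Suppose that the clean data have rank $K^o$, the dictionary has $K>K^o$ columns, and independent outliers of each sign occur with probability below $1/8$. We prove that, in the limit of a strong signal and a small penalty, every global minimizer reproduces the outliers at exactly $K-K^o$ pixels and removes them from all the others. These pixels are the most heavily corrupted ones. Both they and $K^o$ can be read off from the dictionary. The key step is a sharp inequality valid in every dimension: among all subspaces of a given dimension, a coordinate subspace is closest to a sparse random vector in expected $\ell_1$ distance.

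## I. Introduction

Nonnegative matrix factorization (NMF) represents each data sample as a nonnegative combination of $K$ basis vectors, which can often be interpreted as parts of the data [2]. When some entries are grossly corrupted, one adds an outlier vector with an $\ell_1$ penalty [3]. Zhao and Tan [1] formulated this model as a stochastic program and gave an online algorithm for it. In practice the rank of the clean data is unknown, and $K$ is chosen generously. For example, [1] uses $K=49$ both for face images and for surveillance videos. This raises a simple question. *What do the surplus dimensions learn?*

They have only the outliers left to fit. For least-squares subspace fitting with centered i.i.d. outliers, all $K$-dimensional subspaces containing the signal have the same loss. We show that the outlier model breaks this tie in the most localized way possible.

### A. Previous Works

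Two lines of research bear on this question. The first studies the landscape of robust factorization near the ground truth [4], [5]. It shows that the truth ceases to be optimal when the rank is overestimated, but does not identify what replaces it. The second bounds how well a subspace can approximate independent noise in $\ell_1$ [7]. These bounds lose a constant factor, whereas one pixel accounts for a vanishing fraction of the loss. To our knowledge, neither the global minimizers nor the exact approximation error have been determined before.

### B. Main Contributions

Our contributions are threefold.

1. We find the asymptotic minimum of the expected loss of [1] for an overestimated rank. We also find the reconstruction and column space of every near-minimizer (Theorem 1).
2. We find the exact best $\ell_1$ approximation of a sparse random vector by a subspace of any dimension (Theorem 2). The entries need not be symmetric or identically distributed.
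3. We show that the sparsity assumption is needed. Both theorems fail when outliers of each sign have probability above $1/3$.

### C. Paper Organization

Section II reviews related works and Section III formulates the problem. Section IV states the results, and Section V extends them. Section VI lists open questions. Complete proofs appear in the supplemental material, whose indices begin with 'S'.

### D. Notations

The ambient dimension is $F$, and coordinates are called pixels. For $I\subseteq[F]$, the vector $a_I$ agrees with $a$ on $I$ and vanishes elsewhere, and $P_I$ is the corresponding projector. For a subspace $U$, we write $P$ for its orthogonal projector and set

$$d_1(a,U)=\min_{u\in U}\|a-u\|_1,\qquad H_\delta=\{i:P_{ii}>\delta\}.$$

Note that $|H_\delta|\le\dim U/\delta$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm.

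## II. Related Works

### A. Robust Factorization with an Overestimated Rank

With enough Gaussian measurements, the true matrix remains a global minimizer of the $\ell_1$ loss under rank overestimation [6]. Entrywise observations behave differently. Ma and Fattahi [4] showed that the true solutions can then fail to be local minimizers, even with one surplus dimension and full observation. Gong, Lai and Ma [5] also study optimality in factorized robust principal component analysis. A global description must use the randomness of the outliers, since $\ell_1$ approximation is NP-hard already in rank one [10].

### B. Average Widths

The quantity $\inf_{\dim U\le n}\mathbb E\,d_1(\xi,U)$ is the average Kolmogorov width of $\xi$. The closest result to Theorem 2 is due to Malykhin [7]. For independent centered entries with $\mathbb E|\xi_i|\ge1$ and $n\le(1-\varepsilon)F$, he proved that the width is at least $c(\varepsilon)F$. Related bounds in other norms appear in [8]. These results allow dense noise but do not give the exact constant. Song, Woodruff and Zhong [9] obtain $(1+\varepsilon)$-approximations for low-rank matrices with independent noise. That accuracy does not resolve individual pixels.

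## III. Problem Formulation

Following [1], let $\mathcal C$ be the set of matrices in $\mathbb R_+^{F\times K}$ whose columns have norm at most one. For $\lambda\in(0,1]$ and $M\in[1,\infty]$, define

$$\ell(v,W)=\min_{h\ge0,\ \|r\|_\infty\le M}\ \tfrac12\|v-Wh-r\|^2+\lambda\|r\|_1,\qquad f(W)=\mathbb E\,\ell(v,W).$$

The *reconstruction* is $\hat v=Wh^*$, for any measurable choice of an optimal code $h^*$.

Let $\rho(a)=a^2/(2\lambda)$ for $|a|\le\lambda$ and $\rho(a)=|a|-\lambda/2$ otherwise. For $\lambda=0$ we set $\rho=|\cdot|$ and $\rho'=\operatorname{sgn}$. Write $N_I(a)=\sum_{i\in I}\rho(a_i)$, omitting the subscript when $I=[F]$. Minimizing over $r$ gives

$$\lambda N(v-\hat v)\le\ell(v,W)\le\lambda N(v-Wh)\tag{1}$$

for every $h\ge0$ with $\|v-Wh\|_\infty\le M$.

**Definition 1.** An integrable random vector is *$q$-sparse* if its entries are independent, and each is positive with probability at most $q$ and negative with probability at most $q$.

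**Assumptions.**

1. We have $v=x+\xi$ with $x,v\in[0,1]^F$. The clean sample is $x=W^oh^o$, where $W^o\in\mathbb R_+^{F\times K^o}$ has rank $K^o$ and $h^o\ge0$ is random.
2. The outlier vector $\xi$ is $q$-sparse conditionally on some $\sigma$-algebra $\mathcal G\supseteq\sigma(x)$.
3. The signs are balanced: $\mathbb E[\rho'(\xi_i)\mid\mathcal G]=0$ for all $i$.

Let $U^o$ be the column space of $W^o$, with projector $P^o$. Define the signal strength and the corruption levels by

$$s=\min_{g\in U^o,\ \|g\|=1}\mathbb E|\langle g,x\rangle|,\qquad m_i=\mathbb E|\xi_i|.$$

We denote the ordered levels by $m_{(1)}\ge m_{(2)}\ge\cdots$.

*Remark 1.* If $x\in[\lambda,1-\lambda]^F$, Assumptions 2 and 3 hold for salt-and-pepper noise of density $2q$. They also hold for the clipped uniform outliers of [1], placed independently with density $2q$. Conditioning on $\mathcal G$ allows only a random fraction of the samples to be corrupted. If each signal direction is visible on a fixed fraction of the pixels, then $s$ has order $\sqrt F$. The choice $\lambda=1/\sqrt F$ of [1] then falls in the regime studied below.

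## IV. Analyses

### A. Preliminaries

For $0<q\le1/2$, let $\epsilon^q$ have i.i.d. entries equal to $\pm1$ with probability $q$ each, and to zero otherwise. Define

$$\Gamma_q(U)=F-\frac{\mathbb E\,d_1(\epsilon^q,U)}{2q}.$$

This measures the noise absorbed by $U$, in units of one pixel. For a coordinate subspace it equals $\dim U$.

We also define the *gain* $G_I(a)=N_I(\xi)-N_I(\xi-a)$. It is the loss saved on $I$ by outputting $x+a$ instead of $x$.

### B. Main Results and Key Lemmas

**Theorem 1 (Structure of the minimizers).** *Fix $K>K^o\ge1$ and $0<q<1/8$. Put $n=K-K^o$ and $S=m_{(1)}+\dots+m_{(n)}$. Consider any sequence of problems satisfying Assumptions 1–3 with $\lambda\to0$ and $s\to\infty$. Then*

$$\inf_{W\in\mathcal C}f(W)=\lambda\big(\mathbb EN(\xi)-S+o(1)\big).\tag{2}$$

*Suppose also that $m_{(n)}$ is bounded away from zero and that $f(W)\le\inf_{\mathcal C}f+o(\lambda)$. Let $P$ project onto the column space of $W$. Then there are nonrandom sets $J$ of $n$ pixels such that $\sum_{j\in J}m_j=S-o(1)$ and*

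$$\mathbb E\|\hat v-x-\xi_J\|\to0,\qquad\|P-P^o-P_J\|_{\rm F}\to0.\tag{3}$$

*Proof Sketch.* Devoting one column to each of $n$ pixels attains (2). Conversely, a good dictionary spends $K^o$ dimensions on the signal. These are spread over many pixels and gain nothing in the limit (Lemma 3). The other dimensions gain at most $S$ (Lemmas 1 and 2). Near-equality forces them to be coordinate directions (Lemma 4). ∎

*Remark 2.* The norms in (3) are not divided by $\sqrt F$, so the total error outside $J$ vanishes. Moreover, eventually $J=\{i:P_{ii}>1/2\}$. One optimal dictionary therefore reveals both the unreliable pixels and the true rank $K^o=K-|J|$.

**Theorem 2 (Exact $\ell_1$ width of sparse noise).** *Let $\xi\in\mathbb R^F$ be $1/8$-sparse. For every $n$-dimensional subspace $U$ and every $b\in\mathbb R^F$,*

$$\mathbb E\,d_1(b+\xi,U)\ge m_{(n+1)}+\dots+m_{(F)}.\tag{4}$$

*Equality holds for $b=0$ and a coordinate subspace. The statement is false if $1/8$ is replaced by any $q>1/3$.*

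*Proof Sketch.* Duality reduces the claim to $\Gamma_{1/8}(U)\le n$. We construct a dual vector by solving an auxiliary regression over $U$ with random convex losses. Its leverages sum to at most $n$. A one-dimensional inequality then bounds each pixel's contribution to $\Gamma_{1/8}(U)$ by its leverage, up to terms whose sum has a favorable sign. ∎

The proofs rest on four lemmas.

**Lemma 1 (Reduction to ternary noise).** *For every $U$ and $0<q\le1/2$, there is $w\in[0,1]^F$ with $\sum_iw_i=\Gamma_q(U)$ such that*

$$\mathbb E\,d_1(b+\xi,U)\ge\sum_i(1-w_i)\,\mathbb E|\xi_i|$$

*for every $b$ and every $q$-sparse $\xi$.*

**Lemma 2 (Dimension bound).** *Every subspace satisfies $\Gamma_{1/8}(U)\le\dim U$.*

**Lemma 3 (Control of the gain).** *Let $\lambda\in[0,1]$ and $\dim U\le K$. Let $\xi\in[-1,1]^F$ satisfy Assumptions 2 and 3 with $q\le1/8$. Let $z\in U-x$ be a measurable function of $(x,\xi)$ with $\mathbb EG(z)\ge-1$. Let $z'$ be the same function of $(x,\xi')$, where $\xi'$ is an independent copy of $\xi$ given $\mathcal G$. Then, for every $\delta\in(0,1]$ and every nonrandom $I\subseteq[F]$,*

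$$\mathbb E\|z\|\le C,\qquad\mathbb E\|(z-z')_{H_\delta^c}\|\le C(\delta^{1/4}+\lambda^{1/2}),\tag{5}$$

$$\mathbb EG_I(z)\le C\big(\mathbb E\|(z-z')_I\|\big)^{1/9}-\tfrac12\mathbb EN_I(z),\tag{6}$$

*where $C$ depends only on $K$.*

**Lemma 4 (Stability).** *Fix $n$ and $0<q<1/8$. Suppose that a sequence of subspaces, in arbitrary ambient dimensions, has $\dim U\le n$ and $\Gamma_q(U)\to n$. Then $\|P-P_J\|_{\rm F}\to0$ for some sets $J$ of size $n$.*

### C. Discussions

Unlike the bound of [7], inequality (4) has no loss and holds for all $n$ and $F$. This exactness is what allows us to pass from the local negative result of [4] to a description of the global minimizers.

Several ingredients are known. Duality with sections of the cube is used in [7]. Counting degrees of freedom by a Jacobian trace goes back to Stein [11], and one-observation perturbations of robust regression are used in [12]. Splitting the coordinates into heavy and light ones is standard and appears in [9]. The new ingredient is the auxiliary regression in Lemma 2, together with the potential function that makes its dimension count exact.

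Theorem 1 has three limitations. It keeps $K$ fixed. It excludes dense observation noise. It concerns near-minimizers, whereas the online algorithm of [1] may stop at other stationary points.

## V. Extensions

### A. Unbalanced Outliers

If $F\lambda\to0$, Theorem 1 holds without Assumption 3. That assumption enters only through (S-6). Without it, we still have $|\mathbb E[\rho'(\xi_i)\mid\mathcal G]|\le1/8$ and $|a_i|\le\rho(a_i)+\lambda/2$. Hence (S-6) and (6) hold with an additional term $F\lambda/16=o(1)$, and the proof is unchanged. This covers purely nonnegative outliers.

### B. Individual Basis Vectors

Theorem 1 describes the column space because NMF need not determine the columns. Blank samples resolve this for the surplus columns. In the setting of Section V-A, suppose there is a constant $c>0$ such that, for each $j\in J$, the event $\{x=0,\ \xi_j\ge c,\ \xi_{J\setminus\{j\}}=0\}$ has probability at least $c$.

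By (3), there are $h\ge0$ and $a\ge c$ with $\|Wh-ae_j\|\to0$. Some column $k$ eventually has $W_{jk}h_k\ge c/(2K)$. By nonnegativity, the other entries of $h_kW_{:k}$ are bounded by those of $Wh$. After normalization, this column is therefore within $o(1)$ of $e_j$.

### C. Denser Outliers

Formula (2) fails for $1/3<q\le1/2$. Take $x=\frac12\mathbf 1$ and $\xi=\frac12\epsilon^q$, so that $S=nq$. Use the normalized indicators of $n$ disjoint triples and of the remaining pixels as columns. By Section S-6, this dictionary gains at least $3nq^2-o(1)$, which exceeds $S$ by a constant.

## VI. Conclusion and Future Work

We have shown that an optimal robust NMF dictionary spends each surplus dimension on one pixel. The reason is an exact formula for the $\ell_1$ width of sparse noise.

Three questions remain. First, the largest admissible $q$ in Theorem 2 lies in $[1/8,1/3]$, and we have not determined it. Second, it would be useful to let $K$ grow with $F$ in Theorem 1. Finally, one may ask when the online algorithm finds these dictionaries.

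## References

[1] R. Zhao and V. Y. F. Tan, "Online nonnegative matrix factorization with outliers," arXiv:1604.02634, 2016.

[2] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, 1999.

[3] L. Zhang, Z. Chen, M. Zheng, and X. He, "Robust non-negative matrix factorization," *Front. Electr. Electron. Eng. China*, vol. 6, 2011.

[4] J. Ma and S. Fattahi, "Can learning be explained by local optimality in robust low-rank matrix recovery?" arXiv:2302.10963, 2023.

[5] P. Gong, L. Lai, and J. Ma, "Certifying optimality in nonconvex robust PCA," arXiv:2601.21333, 2026.

[6] L. Ding, L. Jiang, Y. Chen, Q. Qu, and Z. Zhu, "Rank overspecified robust matrix recovery: Subgradient method and exact recovery," in *Proc. NeurIPS*, 2021.

[7] Y. Malykhin, "Widths and rigidity," arXiv:2205.03453, 2022.

[8] Y. Malykhin and K. Ryutin, "Widths and rigidity of unconditional sets and random vectors," arXiv:2404.10098, 2024.

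[9] Z. Song, D. P. Woodruff, and P. Zhong, "Average case column subset selection for entrywise $\ell_1$-norm loss," arXiv:2004.07986, 2020.

[10] N. Gillis and S. A. Vavasis, "On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation," *Math. Oper. Res.*, vol. 43, 2018.

[11] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[12] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *Proc. Natl. Acad. Sci.*, vol. 110, 2013.

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

# Supplemental Material

The constant $C$ may change from line to line. It depends only on the bound on the subspace dimension, and $C_k$ may also depend on the moment order $k$.

## S-1. Proof of Lemma 1

By linear programming duality,

$$d_1(a,U)=\max\{\langle a,y\rangle:\ y\perp U,\ \|y\|_\infty\le1\}.$$

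For each $a\in\{0,\pm1\}^F$ choose a maximizer $Y(a)$, with $Y(-a)=-Y(a)$. Write $\epsilon=\epsilon^q$ and $Y=Y(\epsilon)$, and define $w$ by

$$1-w_i=\mathbb E[Y_i\mid\epsilon_i=1]=-\mathbb E[Y_i\mid\epsilon_i=-1].$$

Then $\mathbb E\,d_1(\epsilon,U)=2q\sum_i(1-w_i)$, so $\sum_iw_i=\Gamma_q(U)$. Clearly $w_i\ge0$. Since $Y(a)$ is a subgradient of a convex function, $Y_i(a)$ is nondecreasing in $a_i$. Hence $w_i\le1$.

Given a $q$-sparse $\xi$, couple it with $\epsilon$ so that the pairs $(\xi_i,\epsilon_i)$ are independent and $\epsilon_i=\operatorname{sgn}\xi_i$ whenever $\xi_i\ne0$. Then $\mathbb EY=0$ and $\mathbb E[\xi_iY_i]=(1-w_i)\mathbb E|\xi_i|$. Taking expectations in $d_1(b+\xi,U)\ge\langle b+\xi,Y\rangle$ proves the lemma. ∎

## S-2. Proof of Lemma 2

**Step 1: Two polynomial inequalities.** For $(u,y)\in[-1,1]^2$ define

$$T(u,y)=\tfrac1{14}\big[11u+3u^5+6y(1-u^2)\big],$$

$$\Xi(u,y)=-\tfrac1{14}(1-y^2)(1-u^4)\big(3u+\tfrac12u^2y\big).$$

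Let $\Lambda(t)=\max\{4|t|-3,0\}$. Subscripts on $T$ and $\Xi$ denote partial derivatives. We have $T(\pm1,y)=\pm1$, and $T_y>0$ for $|u|<1$. Also $14T_u\ge11+15u^4-12|u|>0$, as one sees by separating the cases $|u|\le11/12$ and $|u|>11/12$. We claim that

$$\Xi_u+1-yT\le T_u,\qquad\Xi_y+\Lambda(T)-uT\le0.\tag{S-1}$$

For the first inequality, expansion gives

$$14(T_u+yT-1-\Xi_u)=y^2\big[3-6u^2+15u^4-y(u-3u^5)\big].$$

The bracket is positive, since $3-6u^2+15u^4\ge12/5$ and $|u-3u^5|\le2$.

For the second, put $a=|u|$. Then

$$\begin{aligned}14(uT-\Xi_y)&=11u^2+3u^6-6yu^3(1-u^2)-\tfrac12(3y^2-1)u^2(1-u^4)\\&\ge10a^2-6a^3+6a^5+4a^6=:\Pi(a).\end{aligned}$$

Clearly $\Pi(a)\ge0$. Moreover, $|T(u,y)|\le T(a,1)$ and

$$\Pi(a)-14\big(4T(a,1)-3\big)=(1-a)^2(18-8a+2a^3+4a^4)\ge0.$$

This proves (S-1). We extend $\Xi$ by zero for $|u|>1$. The extension is Lipschitz.

**Step 2: An auxiliary regression.** Let $t\in(-1,1)$. For $|u|<1$, let $\psi(t,u)$ be the real solution $y$ of the linear equation $T(u,y)=t$, clipped to $[-1,1]$. For $|u|\ge1$, let $\psi(t,u)=-\operatorname{sgn}u$. By the properties of $T$, the function $\psi$ is locally Lipschitz and nonincreasing in $u$. From now on we apply it entrywise.

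Fix $\eta>0$, and let the columns of $A$ be an orthonormal basis of $U$. For $t\in(-1,1)^F$, the map

$$\beta\mapsto\eta\beta-A^{\mathsf T}\psi(t,A\beta)$$

is continuous and strongly monotone. It therefore has a unique zero $\beta(t)$, which is locally Lipschitz in $t$. Put $u=A\beta(t)$ and $y=\psi(t,u)$. Since $y_ju_j\le1$ for all $j$,

$$Py=\eta u,\qquad0\le\eta\|u\|^2=\langle y,u\rangle\le F.\tag{S-2}$$

Both $u$ and $y$ are differentiable at almost every $t$. At such a point, $dy_j=0$ if $|y_j|=1$, because $y_j$ is then at an extremum. Otherwise $T(u_j,y_j)=t_j$ nearby, so $dy_j=(dt_j-T_u\,du_j)/T_y$.

Let $D$ be diagonal, with $D_{jj}=0$ in the first case and $D_{jj}=T_u/T_y$ in the second. Put

$$Z=A(A^{\mathsf T}DA+\eta\,\mathrm{Id})^{-1}A^{\mathsf T},\qquad\theta_j=D_{jj}Z_{jj}.$$

The matrix $D^{1/2}ZD^{1/2}$ has eigenvalues in $[0,1]$ and rank at most $\dim U$. Hence

$$0\le\theta_j\le1,\qquad\sum_j\theta_j\le\dim U.\tag{S-3}$$

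Write $\partial_j=\partial/\partial t_j$. Differentiating $A^{\mathsf T}y=\eta\beta$ gives

$$\partial_ju_j=\theta_j/T_u\ge0,\qquad\partial_jy_j=(1-\theta_j)/T_y\ge0$$

when $|y_j|<1$. When $|y_j|=1$, it gives $\partial_ju_j=\partial_jy_j=\theta_j=0$.

**Step 3: One coordinate at a time.** Define

$$\Phi_j=\Xi(u_j,y_j)+u_j+y_j\big(\Lambda(t_j)-t_ju_j\big).$$

Where $|y_j|<1$, we have $t_j=T(u_j,y_j)$. Thus (S-1) gives, almost everywhere on that set,

$$\begin{aligned}\partial_j\Phi_j&=(\Xi_u+1-t_jy_j)\,\partial_ju_j+\big(\Xi_y+\Lambda(t_j)-t_ju_j\big)\,\partial_jy_j+y_j\big(\Lambda'(t_j)-u_j\big)\\&\le\theta_j+y_j\Lambda'(t_j)-y_ju_j.\end{aligned}$$

Where $|y_j|=1$, the same bound holds with equality.

Fix the other coordinates and let $t_j\to1$. By (S-2), $(u_j,y_j)$ stays bounded. Any limit point $(\bar u,\bar y)$ has $\bar u\ge1$ or $\bar y=1$, by the definition of $\psi$. In both cases $\Xi(\bar u,\bar y)=0$, and the corresponding limit of $\Phi_j$ is $1+(\bar u-1)(1-\bar y)\ge1$. Symmetrically, $\limsup\Phi_j\le-1$ as $t_j\to-1$.

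Now take $t$ uniform on $(-1,1)^F$. Integrating first in $t_j$ yields

$$1\le\mathbb E\big[\theta_j+y_j\Lambda'(t_j)-y_ju_j\big].$$

The vector $\epsilon=(\Lambda'(t_j)/4)_j$ has the law of $\epsilon^{1/8}$. Summing over $j$ and using (S-2) and (S-3), we obtain

$$4\,\mathbb E\langle\epsilon,y\rangle\ge F-\dim U.$$

A best $\ell_1$ approximation $u^*\in U$ to $\epsilon$ has $\|u^*\|\le2F$. Also $\|Py\|\le\sqrt{\eta F}$ by (S-2). Therefore

$$\langle\epsilon,y\rangle\le d_1(\epsilon,U)+2F\sqrt{\eta F}.$$

Letting $\eta\to0$ completes the proof. ∎

## S-3. Proof of Lemma 3

**Step 1: Deterministic bounds.** Summing $a_i^2\le2(|a_i|+\lambda)\rho(a_i)$ gives

$$\|a\|\le2N(a)+\sqrt{2\lambda N(a)}.\tag{S-4}$$

Suppose $u\in U$ and $N(u)\le R$, where $R\ge1$. Then $\|u\|\le4R$, so $|u_i|\le4\sqrt\delta R$ outside $H_\delta$. Summing the same scalar inequality over $H_\delta^c$ gives

$$\|u_{H_\delta^c}\|\le3\delta^{1/4}R+\sqrt{2\lambda R}.\tag{S-5}$$

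**Step 2: A uniform fluctuation bound.** In this step we work conditionally on $\mathcal G$. For fixed $a$, put $X_I(a)=G_I(a)-\mathbb E[G_I(a)\mid\mathcal G]$. By convexity,

$$\rho(\xi_i)-\rho(\xi_i-a_i)\le\rho'(\xi_i)a_i-\mathbf 1\{\xi_i=0\}\rho(a_i).$$

Each $\xi_i$ vanishes with probability at least $3/4$. Hence Assumption 3 implies

$$G_I(a)\le X_I(a)-\tfrac12N_I(a).\tag{S-6}$$

For fixed $b$ and $\tau>0$, Lemma S-1 gives

$$\Big\|\sup_{a-b\in U,\ \|(a-b)_I\|\le\tau}|X_I(a)-X_I(b)|\Big\|_{L^k}\le C_k\tau.\tag{S-7}$$

Also,

$$|\rho(\xi_i)-\rho(\xi_i-a_i)+\rho(a_i)|\le2\min\{|a_i|,1\}.$$

So the $i$-th term of $X_I(a)$ is bounded by $4\min\{|a_i|,1\}$. Since $\min\{|a_i|,1\}^2\le2\rho(a_i)$, Hoeffding's inequality yields $\|X_I(b)\|_{L^k}\le C_k\sqrt{N(b)}$.

For $R\ge1$, let $\mathcal A_R=\{a\in U-x:N(a)\le R\}$. If this set is nonempty, fix $b\in\mathcal A_R$. By convexity, (S-5) applies to $(a-b)/2$ for every $a\in\mathcal A_R$. We bound the terms in $H_\delta$ by $4$ each and apply (S-7) on $I\setminus H_\delta$. With $\delta=R^{-4/5}$, this gives

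$$\Big\|\sup_{\mathcal A_R}|X_I|\Big\|_{L^k}\le\frac{4K}{\delta}+C_k\big(\delta^{1/4}R+\sqrt R\big)\le C_kR^{4/5}.$$

Since $4/5<5/6$, summing over $R=1,2,4,\dots$ yields a random variable $\Theta_I$ with $\|\Theta_I\|_{L^k}\le C_k$ for all $k$ and

$$|X_I(a)|\le\Theta_I\,(1+N(a))^{5/6}\quad\text{for all }a\in U-x.\tag{S-8}$$

**Step 3: Conclusion.** By (S-6), (S-8) and Young's inequality,

$$G(z)\le C\Theta_{[F]}^6+1-\tfrac14N(z).$$

Hence $\mathbb EN(z)\le C$. Now (5) follows from (S-4), and from (S-5) with $u=(z-z')/2$ and $R=1+N(z)+N(z')$.

Let $\alpha=\mathbb E\|(z-z')_I\|$. Conditional independence gives $\mathbb EX_I(z')=0$. By (S-7) with $b=z'$, the event $\|(z-z')_I\|\le\tau$ contributes at most $C\tau$ to $\mathbb E[X_I(z)-X_I(z')]$.

The complementary event has probability at most $\alpha/\tau$. By (S-8) and Hölder's inequality, $X_I(z)$ and $X_I(z')$ are bounded in $L^{8/7}$, since $\frac56\cdot\frac87<1$. Therefore

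$$\mathbb EX_I(z)\le C\tau+C(\alpha/\tau)^{1/8}.$$

Optimizing over $\tau$ and using (S-6) proves (6). ∎

## S-4. Proof of Lemma 4

Let $w$ be the weights of Lemma 1 at level $1/8$. Put $\epsilon=\epsilon^{1/8}$ and $\gamma(a)=\|a\|_1-d_1(a,U)$. By Lemma 1, every set $\Omega\subseteq[F]$ satisfies

$$\Delta(\Omega):=\sum_{i\in\Omega}w_i-4\,\mathbb E_\epsilon\,\gamma(\epsilon_\Omega)\ge0.$$

Let $\Omega$ contain each pixel independently with probability $8q\in(0,1)$. Then $\epsilon_\Omega$ has the law of $\epsilon^q$, so

$$\mathbb E\Delta(\Omega)=8q\big(\Gamma_{1/8}(U)-\Gamma_q(U)\big).$$

By Lemma 2, this tends to zero, and $\sum_iw_i\to n$.

Fix $\delta\in(0,1)$ and put $H=H_\delta$. Since $|H|\le n/\delta$, each event $\{\Omega\cap H=B\}$ with $B\subseteq H$ has probability bounded away from zero. Hence $\mathbb E[\Delta(\Omega)\mid\Omega\cap H=B]\to0$, uniformly in $B$.

Given this event, $\xi=\epsilon_\Omega$ is symmetric and $1/8$-sparse. Let $z\in U$ be a best $\ell_1$ approximation to $\xi$, chosen as an odd function of $\xi$. Lemma 3 applies with $\lambda=0$ and $x=0$, since $G(z)=\gamma(\xi)\ge0$. It gives $\mathbb EG_{H^c}(z)\le C\delta^{1/36}$. As $\mathbb Ez'=0$, Jensen's inequality and (5) also give $\mathbb E\|z_{H^c}\|\le C\delta^{1/4}$. Consequently,

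$$\sum_{i\in B}w_i+8q\sum_{i\notin H}w_i\le4\,\mathbb EG_H(z)+C\delta^{1/36}+o(1).$$

For $B=\emptyset$ we have $G_H(z)\le0$, so

$$\sum_{i\notin H_\delta}w_i\le Cq^{-1}\delta^{1/36}+o(1).\tag{S-9}$$

For $B=\{i\}$ we have

$$G_H(z)\le|\epsilon_i|-\|\epsilon_ie_i-z\|+\|z_{H^c}\|\le|\epsilon_i|\big(1-\sqrt{1-P_{ii}}\big)+\|z_{H^c}\|.$$

Thus $w_i\le1-\sqrt{1-P_{ii}}+C\delta^{1/36}+o(1)$ on $H_\delta$. Apply this with an arbitrarily small $\delta'<\delta$ in place of $\delta$. Since $H_\delta\subseteq H_{\delta'}$, we get

$$w_i\le1-\sqrt{1-P_{ii}}+o(1)\quad\text{uniformly on }H_\delta.$$

Sum over $H_\delta$, add (S-9), and let $\delta\to0$. Using $1-\sqrt{1-a}\le(a+a^2)/2$ on $[0,1]$, we obtain

$$n\le\liminf\tfrac12\sum_i(P_{ii}+P_{ii}^2).$$

Since $\sum_iP_{ii}^2\le\sum_iP_{ii}\le n$, eventually $\dim U=n$, and $\sum_iP_{ii}(1-P_{ii})\to0$. For $J=\{i:P_{ii}>1/2\}$,

$$\big||J|-\dim U\big|\le\sum_i\min\{P_{ii},1-P_{ii}\}=\|P-P_J\|_{\rm F}^2\to0.$$

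In particular, eventually $|J|=n$. ∎

## S-5. Proof of Theorem 1

**Step 1: Upper bound.** Let $J_0$ index the $n$ largest $m_i$. Set the rows $J_0$ of $W^o$ to zero, scale its columns into the unit ball, and append the columns $e_j$ for $j\in J_0$. Since $v\ge0$, a nonnegative code produces $x+\xi_{J_0}$. By (1),

$$\inf_{\mathcal C}f\le\lambda\,\mathbb EN_{J_0^c}(\xi)\le\lambda\big(\mathbb EN(\xi)-S+n\lambda/2\big).$$

Now take any $W$ with $f(W)\le\inf_{\mathcal C}f+o(\lambda)$. Let $U$ be its column space and put $z=\hat v-x$. By (1),

$$S-o(1)\le\mathbb EN(\xi)-f(W)/\lambda\le\mathbb EG(z).\tag{S-10}$$

In particular, Lemma 3 applies.

**Step 2: Separating the signal.** Let $\kappa=\|(\mathrm{Id}-P)P^o\|$. If $\kappa>0$, take corresponding unit singular vectors $g\in U^o$ and $\phi\perp U$. Then

$$\kappa|\langle g,x\rangle|=|\langle\phi,x\rangle|=|\langle\phi,z\rangle|.$$

Also $s\|P^oe_i\|\le\mathbb E|\langle P^oe_i,x\rangle|=\mathbb Ex_i\le1$. Together with (5), these give

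$$\kappa\le C/s,\qquad\max_i\|P^oe_i\|\le1/s.\tag{S-11}$$

Eventually $\kappa\le1/2$, so $PU^o$ has dimension $K^o$. Let $U'$ be its orthogonal complement in $U$, with projector $P'$. Then $\dim U'\le n$. Every $u\in U$ equals $P'u+Pg$ for some $g\in U^o$ with $\|g\|\le2\|u\|$. Hence

$$\|u-P'u\|_\infty\le\|g\|_\infty+\kappa\|g\|\le C\|u\|/s.\tag{S-12}$$

**Step 3: Lower bound.** Put $\delta=(\lambda+1/s)^{1/2}$ and $H=H_\delta$. Then $\delta\to0$ and $|H|(\lambda+1/s)\to0$. By Lemma 3,

$$\mathbb E\|(z-z')_{H^c}\|\to0,\qquad\mathbb EG_{H^c}(z)\le o(1).\tag{S-13}$$

Let $V=\{u_H:u\in U'\}$ and $p=(P'(z-z'))_H\in V$. Since $z-z'\in U$, (5) and (S-12) give

$$\mathbb E\|p\|\le C,\qquad\mathbb E\|(z-z')_H-p\|_1\le C|H|/s\to0.\tag{S-14}$$

Let $w$ be the weights of Lemma 1 for $V$ at level $q$. Applying that lemma conditionally on $\mathcal G$ and $\xi'$, we obtain

$$\mathbb E\|(\xi-z)_H\|_1\ge\mathbb E\,d_1(\xi_H-z'_H,V)-o(1)\ge\sum_{i\in H}(1-w_i)m_i-o(1).$$

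Replacing the $\ell_1$ norm by $N_H$ costs at most $|H|\lambda/2$. With (S-13), this yields

$$\mathbb EG(z)\le\sum_iw_im_i+o(1)\le S-\big(n-\Gamma_q(V)\big)m_{(n)}+o(1).\tag{S-15}$$

The last step uses $w_im_i\le(m_i-m_{(n)})_++w_im_{(n)}$.

Lemma 1 at level $1/8$, applied to $\epsilon^q$, gives $\Gamma_q(V)\le\Gamma_{1/8}(V)$. This is at most $n$ by Lemma 2. Thus (S-10) and (S-15) prove (2).

**Step 4: The reconstruction.** If $m_{(n)}$ is bounded away from zero, the same inequalities force $\Gamma_q(V)\to n$. By Lemma 4, the projector onto $V$ is within $o(1)$ of $P_J$ for some $J$ of size $n$. Hence $\mathbb E\|p_{J^c}\|\to0$. By (S-13) and (S-14), $\mathbb E\|(z-z')_{J^c}\|\to0$.

Applying (6) with $I=J^c$ gives

$$S-o(1)\le\mathbb EG(z)\le\sum_{j\in J}m_j-\mathbb EN_J(\xi-z)-\tfrac12\mathbb EN_{J^c}(z)+o(1).$$

Since $\sum_{j\in J}m_j\le S$, we conclude that $\sum_{j\in J}m_j=S-o(1)$ and $\mathbb EN(z-\xi_J)\to0$. By (S-4), $\mathbb E\|z-\xi_J\|\to0$.

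**Step 5: The column space.** Since $z-z'\in U$, Step 4 implies

$$\mathbb E\|(\mathrm{Id}-P)(\xi-\xi')_J\|\to0.$$

Given $\mathcal G$, the entries of $\xi-\xi'$ are independent and centered. By Jensen's inequality, for each $j\in J$ the left side is at least

$$\|(\mathrm{Id}-P)e_j\|\;\mathbb E|\xi_j-\xi_j'|\ge\tfrac34m_j\|(\mathrm{Id}-P)e_j\|.$$

As $m_j\ge m_{(n)}-o(1)$, we get $\operatorname{tr}(PP_J)\to n$. By (S-11), $\operatorname{tr}(PP^o)\to K^o$ and $\operatorname{tr}(P^oP_J)\to0$. Therefore

$$\|P-P^o-P_J\|_{\rm F}^2=\dim U-K+o(1)\le o(1).$$

This completes the proof of (3). ∎

## S-6. Proof of Theorem 2

Lemmas 1 and 2 give $\mathbb E\,d_1(b+\xi,U)\ge\sum_i(1-w_i)m_i$, with $w\in[0,1]^F$ and $\sum_iw_i\le n$. This implies (4). The coordinate subspace of the $n$ largest $m_i$ attains equality when $b=0$.

For the last claim, let $1/3<q\le1/2$ and $U=\operatorname{span}\{(1,1,1)\}\subset\mathbb R^3$. Then $d_1(a,U)=\max_ia_i-\min_ia_i$, so

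$$\mathbb E\,d_1(\epsilon^q,U)=2\big(1-(1-q)^3-q^3\big)=6q-6q^2<4q.$$

The right side of (4) equals $4q$ in this case. ∎

## S-7. Technical Lemma

**Lemma S-1 (Symmetrization and contraction; [13, Lemma 6.3 and Theorem 4.12]).** *Let $\phi_1,\dots,\phi_F$ be independent random $1$-Lipschitz functions vanishing at zero. Let $\sigma$ have independent uniform signs. For bounded $B\subset\mathbb R^F$ and $k\ge1$,*

$$\Big\|\sup_{a\in B}\Big|\sum_i\big(\phi_i(a_i)-\mathbb E\phi_i(a_i)\big)\Big|\Big\|_{L^k}\le4\,\Big\|\sup_{a\in B}|\langle\sigma,a\rangle|\Big\|_{L^k}.$$

If $B$ lies in the centered ball of radius $\tau$ in a subspace of dimension at most $K$, Khintchine's inequality bounds the right side by $C_k\tau$.
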